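# INCONSISTENT LOCAL MINIMIZERS IN CENSORED LINEAR $l_1$ APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored $l_1$ estimator minimizes $F(x)=\sum_{i=1}^m|y_i-\max(0,x^Ta_i)|$ over $x\in\mathbb R^n$. This paper counts the strict local minimizers of $F$ when the model has a constant term. Here $n\ge3$ is fixed, the other regressors are uniform on a convex body $K$, and the true regression function is positive somewhere on $K$. The errors are independent, with median zero and a bounded continuous positive density.

The expected number of minimizers tends to infinity with $m$, and its order is found for every $K$. If the true regression function is bounded away from zero on the extreme points of $K$, the order is that of the expected number of facets of the convex hull of the design. If it changes sign and $K$ is smooth with positive curvature, the expected number is asymptotic to an explicit multiple of $m^{2(n-2)/(n+2)}$, and for $n\ge4$ so is the number itself, in probability. Only a bounded expected number of the minimizers approach the true parameter. In large samples they can be recognized by counting the positive fitted values.

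**Key words.** censored $l_1$ approximation, local minimizers, random polytopes, Kac–Rice formula

**AMS subject classifications.** 62J05, 90C26, 60D05

**1. Introduction.** The censored $l_1$ estimator of Powell [8] is obtained by minimizing

$$F(x)=\sum_{i=1}^m|y_i-\max(0,x^Ta_i)|,\qquad x\in\mathbb R^n,\tag{1.1}$$

where the observations satisfy

$$y_i=\max(0,y_i^*),\qquad y_i^*=\tilde x^Ta_i+\varepsilon_i .\tag{1.2}$$

Womersley [14] gave optimality conditions for this nonconvex problem, and a finite descent method which stops at a local minimizer. In his experiments nonglobal minimizers were a serious obstacle only when $m$ was comparable with $n$.

Those experiments used no constant term. The $a_i$ were uniform on a cube centred at the origin, so every $x\ne0$ had $x^Ta_i>0$ for about half of the observations. Such observations will be called *live* at $x$. With a constant term the live set can be arbitrarily small, and $F$ is constant on the cone where it is empty. This paper asks how many *strict* local minimizers are supported by small live sets, and whether they disappear as $m$ grows.

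The following assumptions are made throughout. Let $d=n-1\ge2$ be fixed, and write

$$a(w)=(1,w^T)^T,\qquad \ell(w)=x^Ta(w),\qquad \tilde\ell(w)=\tilde x^Ta(w),\qquad w\in\mathbb R^d .$$

(A1) $a_i=a(w_i)$, where the $w_i$ are independent and uniform on a convex body $K\subset\mathbb R^d$, scaled to have volume one.

(A2) The $\varepsilon_i$ are independent of each other and of the $w_i$. Their common distribution function $\Phi$ has $\Phi(0)=1/2$ and a bounded continuous positive density $f$.

(A3) $\tilde\ell$ is positive somewhere on $K$.

Let $N_m$ be the number of strict local minimizers of $F$. Theorem 1 gives the order of $EN_m$ as an integral over the caps of $K$. Some cases are listed in Table 1, where *smooth* means that $\partial K$ is $C^2$ with positive curvature. In the third case Theorem 2 gives the exact constant, and Theorem 3 gives a law of large numbers when $n\ge4$. Thus for $n\ge7$ a typical large problem of this kind has more strict local minimizers than observations.

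TABLE 1. *Growth of the expected number of strict local minimizers.*

| $K$ | $\tilde\ell$ | Order of $EN_m$ |
|---|---|---|
| polytope | nonzero at every vertex | $(\log m)^{n-2}$ |
| smooth | positive on $K$ | $m^{(n-2)/n}$ |
| smooth | takes both signs on $K$ | $m^{2(n-2)/(n+2)}$ |
| smooth | has minimum zero on $K$ | $m^{2(n-1)/(n+4)}$ |

Local minimizers of (1.1) are a familiar computational difficulty (see Fitzenberger and Winker [4], Koenker [5], and Bilias, Florios and Skouras [2]), but their number does not appear to have been determined. For smooth losses Mei, Bai and Montanari [7] give conditions under which the critical points of the sample objective match those of its expectation. Reeds [9] showed that the number of false maxima of the Cauchy location likelihood has a Poisson limit.

The closest work is that of Wang, Díaz and Jiang [13] on noiseless Gaussian $l_1$ phase retrieval with $n\ge4$. Near a sphere of saddle points of the expected objective they find spurious minimizers with expected number at least of order $m^{n/2-1}$. They also show that one exists with asymptotic probability at least $0.136$. Their combination of a Kac–Rice formula, a local limit theorem and a second moment is used here too. The source of the minimizers is different, as the expectation of (1.1) has no stationary point off its plateau other than $\tilde x$. The count is instead governed by the boundary of $K$.

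Section 2 gives a formula for the density of minimizers, and § 3 estimates its terms. Sections 4 and 5 contain the counting theorems, whilst § 6 gives a test which rejects the inconsistent minimizers.

The notation $X\lesssim Y$ means that $X$ is at most a constant multiple of $Y$ for all large $m$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. These constants, and the positive constants $c$, depend only on $K,\tilde x,f$ and on the parameter $R$ where it occurs.

**2. The density of minimizers.** Following [14], define

$$\begin{aligned}\Gamma_1&=\{i:x^Ta_i=y_i>0\},&\Gamma_2&=\{i:x^Ta_i=y_i=0\},\\ \Gamma_3&=\{i:x^Ta_i=0<y_i\},&\Gamma_4&=\{i:0<x^Ta_i\ne y_i\},\end{aligned}$$

and $g=\sum_{i\in\Gamma_4}\operatorname{sign}(x^Ta_i-y_i)a_i$. For all small $h$,

$$F(x+h)-F(x)=h^Tg+\sum_{\Gamma_1}|h^Ta_i|+\sum_{\Gamma_2}\max(0,h^Ta_i)-\sum_{\Gamma_3}\max(0,h^Ta_i).\tag{2.1}$$

For disjoint index sets $I,J$ with $|I|+|J|=n$ let $A=[a_i:i\in I\cup J]$ and

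$$Z=\Big\{\sum\lambda_ia_i:\ |\lambda_i|<1\ (i\in I),\ \ 0<\lambda_i<1\ (i\in J)\Big\}.$$

Part (a) below is the nondegenerate case of the conditions in [14].

LEMMA 1. *Let $m>n$. Almost surely the following hold for all $x$.*

(a) *$x$ is a strict local minimizer if and only if $\Gamma_3=\emptyset$, $|\Gamma_1|+|\Gamma_2|=n$, and $-g\in Z$ with $I=\Gamma_1$, $J=\Gamma_2$. In that case $\Gamma_1\neq\emptyset$.*

(b) *A local minimizer which is not strict has at most $n$ live observations.*

*Proof.* The origin has no live observations, and is not a strict minimizer because decreasing the constant term leaves $F$ unchanged. So let $x\ne0$. Almost surely any $n$ of the $a_i$ are linearly independent. Any $n$ equations of the forms $x^Ta_i=0$ or $x^Ta_i=y_i^*$, with distinct indices, therefore determine $x$. A further observation satisfies such an equation with probability zero. Hence the vectors $a_i$, $i\in\Gamma_1\cup\Gamma_2\cup\Gamma_3$, are linearly independent, and the corresponding numbers $h^Ta_i$ may be used as coordinates in (2.1). This gives (a).

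At a nonstrict minimizer, $-g=\sum\lambda_ia_i$ either with fewer than $n$ terms or with some $\lambda_i\in\{0,\pm1\}$. If $\Gamma_4\neq\emptyset$, a nonempty signed sum of the $a_i$ then lies in the span of at most $d$ of the others. Such a span never contains $\{0\}\times\mathbb R^d$, so this has probability zero. Thus $\Gamma_4=\emptyset$, giving (b). □

For each choice of $I\ne\emptyset$ and $J$, call the solution of

$$x^Ta_i=y_i^*\quad(i\in I),\qquad x^Ta_i=0\quad(i\in J)\tag{2.2}$$

a *candidate* if $y_i^*>0$ on $I$ and $y_i^*<0$ on $J$. There are $O(m^n)$ choices. Given the $n$ observations in (2.2), $g$ is a sum of $m-n$ independent copies of

$$\psi=1\{\ell(w)>0\}\operatorname{sign}\big(\ell(w)-\tilde\ell(w)-\varepsilon\big)\,a(w).\tag{2.3}$$

The notation $P(-g\in Z)$ refers to this sum, with $x$ and $Z$ fixed. Let

$$C=K\cap\{\ell\ge0\},\qquad B=K\cap\{\ell=0\}.$$

The next result is a Kac–Rice formula. For $j=0$ the calculation is that used by Koenker and Bassett [6] for the density of a regression quantile.

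LEMMA 2. *For $0\le j\le d$, the expected number of strict local minimizers with $|\Gamma_2|=j$ has density*

$$\binom mn\binom nj|\nabla\ell|^{-j}\int_{C^{n-j}\times B^j}|\det A|\prod_{i\in I}f\big((\ell-\tilde\ell)(w_i)\big)\prod_{i\in J}\Phi\big(-\tilde\ell(w_i)\big)\,P(-g\in Z)\,dw\tag{2.4}$$

*with respect to $dx$, where $B$ carries $(d-1)$-dimensional measure.*

*Proof.* Write $x=(x_0,\dots,x_d)$ and $w_i=(w_i',v_i)$ with $v_i\in\mathbb R$. By Cramer's rule the solution of (2.2) has $x_d\neq0$ almost surely. Fix $w_i$ for $i\in I$ and $w_i'$ for $i\in J$. Then (2.2) expresses the variables $y_i^*$ $(i\in I)$ and $v_i$ $(i\in J)$ as functions of $x$, with gradients $a_i$ and $-a_i/x_d$. This map is injective where $\det A\ne0$, and has Jacobian $|\det A|\,|x_d|^{-j}$. Change variables to $x$ and integrate out the errors for $i\in J$. The result follows because $dw_i'/|x_d|$ is the measure on $B$ divided by $|\nabla\ell|$. □

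**3. Properties of caps.** For a unit vector $u$ let the *apex* $p$ be a maximizer of $u^Tw$ on $K$. For $s$ between zero and the width of $K$ in the direction $u$, define

$$\eta(w)=1-u^T(p-w)/s,\qquad C(u,s)=K\cap\{\eta\ge0\}.$$

If $\ell=t\eta$ with $t>0$, then $C$ is the cap $C(u,s)$ and $B$ is its base. Put

$$V=\operatorname{vol}C,\qquad k=mV,\qquad b=\operatorname{vol}_{d-1}B,\qquad L=\max_K|\tilde\ell|,$$

$$D=L^{-1}\max_C|\tilde\ell|,\qquad \Delta=\max_C|\ell-\tilde\ell|.$$

Thus $k$ is the expected number of live observations, and $D\le1$. The same symbols are used for every $x$ with $t=\max_K\ell>0$, including those with $C=K$.

Fix an interior point $w^\circ$ of $K$ with $\tilde\ell(w^\circ)>0$, and $s_0>0$ such that $K$ contains the ball of radius $2s_0$ about $w^\circ$. A cap is *small* if $s\le s_0$. If $C$ is small then $\ell(w^\circ)<0$, so $x$ is bounded away from $\tilde x$.

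LEMMA 3. (a) *For all caps, $V(u,\lambda s)\le\lambda^dV(u,s)$ when $\lambda\ge1$, and $s^d\lesssim V\lesssim s\lesssim D$.*

(b) *In a small cap every section parallel to the base has measure at most $2^{d-1}b$. Hence $V\asymp bs$, and $V(u,s')\lesssim(s'/s)V(u,s)$ for $s'\le s$.*

(c) *For a small cap, $\Delta\ge t/3$ and $\Delta\ge LD/4$.*

*Proof.* (a) Contraction towards $p$ by the factor $1/\lambda$ maps $C(u,\lambda s)$ into $C(u,s)$. Similarly $C$ contains $p+\theta(K-p)$ with $\theta=s/\operatorname{diam}K$, so $V\ge\theta^d$ and $D\ge\theta/2$. Also $C$ lies in a slab of width $s$.

(b) Each section can be contracted towards $w^\circ$ into $B$ by a factor of at least $1/2$. The cone over $B$ with apex $p$ gives $V\ge bs/d$.

(c) The segment from $p$ to $w^\circ$ meets $B$ at $w=(1-\theta)p+\theta w^\circ$ with $\theta\le1/2$. Therefore $\Delta\ge\tilde\ell(w)\ge(1-\theta)\tilde\ell(p)$. It follows that $t\le\tilde\ell(p)+\Delta\le3\Delta$ and $LD\le t+\Delta\le4\Delta$. □

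Call a convex body $S\subset\mathbb R^d$ *normalized* if it lies between the balls of radii $1$ and $d$ about the origin. By John's theorem this can be arranged by an affine change of $w$. Such a change acts linearly on $a(w)$ and preserves the event $-g\in Z$.

For $w$ uniform on a normalized body let $\chi(\theta)=E\cos\theta^Ta(w)$, where $\theta=(\theta_0,\dots,\theta_d)$. Restricting the expectation to the unit ball shows that, uniformly in $S$,

$$1-\chi(\theta)\gtrsim|\theta|^2\quad(|\theta_0|\le\pi,\ |\theta|\le R),\qquad 1+\chi(\theta)\gtrsim1\quad(|\theta|\le1).\tag{3.1}$$

Esseen's inequality [12, Lemma 7.17] bounds the probability that a random vector $X$ lies in any unit ball by a constant times $\int_{|\theta|\le1}|Ee^{i\theta^TX}|\,d\theta$. Suppose $X$ is a sum of $m'$ independent vectors, each with law at least $\epsilon$ times that of $\pm a(w)$, the sign being fair. Each characteristic function is at most $1-\epsilon+\epsilon|\chi|$ in modulus, so

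$$\sup_vP(|X-v|\le1)\lesssim(1+m'\epsilon)^{-n/2}.\tag{3.2}$$

Let $\langle\cdot\rangle$ denote the average over $C$, and let $M=\langle aa^T\rangle$. Normalization shows that $\det M\asymp V^2$.

LEMMA 4. *Let $t>0$, and let $Z$ be formed from $n$ points of $C$.*

(a) $P(-g\in Z)\lesssim(1+k)^{-n/2}\exp\big(-ck\min(1,\Delta^2)\big)$.

(b) *As $k\to\infty$, uniformly subject to $V\le1/2$ and $k\Delta^2\le R$,*

$$(2\pi k)^{n/2}P(-g\in Z)=\frac{\operatorname{vol}Z}{\sqrt{\det M}}\exp\big(-2f(0)^2k\langle(\ell-\tilde\ell)^2\rangle\big)+o(1).$$

*Proof.* Write $e=\ell-\tilde\ell$ and normalize $C$, so that $Z$ is bounded. The number $V$ remains the probability that $\psi\ne0$.

(a) For $\Delta>0$ let $Y=(x-\tilde x)^T\psi/\Delta$. Then $|Y|\le1$ and $EY^2\le V$. On the contraction of $C$ by $1/4$ towards a maximizer of $|e|$ one has $|e|\ge\Delta/2$. Hence

$$EY=V\big\langle e\,(2\Phi(e)-1)\big\rangle/\Delta\gtrsim V\min(1,\Delta).$$

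Split the summands of $g$ into two nearly equal groups. If $-g\in Z$, the sum of the $Y$'s in one group is at most $n$. Use $Ee^{-\theta Y}\le1-\theta EY+\theta^2V$, with $\theta$ a small multiple of $\min(1,\Delta)$. This bounds the probability of the latter event by a constant times $\exp(-ck\min(1,\Delta^2))$, which proves (a) when $\Delta$ is bounded below.

When $\Delta$ is small, both signs in (2.3) have conditional probability at least $1/4$. Then (3.2) applies to the other group with $\epsilon=V/2$, and supplies the factor $(1+k)^{-n/2}$. For $\Delta=0$ only this last step is needed.

(b) It suffices to consider a sequence along which $M$, the generators of $Z$ and $\mu=2f(0)\sqrt k\,M(x-\tilde x)$ converge. Let $\varphi$ be the characteristic function of $\psi$. As $E\psi=V\langle(2\Phi(e)-1)a\rangle$ and $E\psi\psi^T=VM$,

$$\varphi(\theta/\sqrt k)^{m-n}\to\exp(i\theta^T\mu-\theta^TM\theta/2).$$

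The atom of $\psi$ at zero, together with the component of mass $V/2$ just used, gives

$$|\varphi|\le|1-V+V\chi/2|+V/2=1-V(1-\chi)/2 .\tag{3.3}$$

Now $g$ takes values in $\mathbb Z\times\mathbb R^d$, whose Haar measure is taken to be counting measure times Lebesgue measure. Let $h$ be a continuous integrable function on this group with compactly supported Fourier transform. Fourier inversion and dominated convergence, using (3.1) and (3.3), give $k^{n/2}Eh(g)\to p_0\int h$. Here $p_0$ is the $N(\mu,M)$ density at zero.

Apply this to $h(v)e^{i\xi^Tv}$ for one strictly positive such $h$ and all $\xi$, as in [3, Chap. 10]. By Lévy's continuity theorem, $k^{n/2}$ times the law of $g$ converges vaguely to $p_0$ times Haar measure.

Each generator of $Z$ has first coordinate one, so the boundary of the limiting parallelepiped has Haar measure zero. The section of $Z$ with first coordinate $\tau$ has measure $\operatorname{vol}Z$ times the density of $\sum\lambda_i$ at $\tau$, where the $\lambda_i$ are independent and uniform on their intervals. These intervals have integer lengths, so the values of the density at the integers sum to one. Thus $Z$ has Haar measure $\operatorname{vol}Z$. Finally $\mu^TM^{-1}\mu/2=2f(0)^2k\langle e^2\rangle$. □

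**4. The expected number of minimizers.** When $kD^2\le1$ the observations in a cap are too few to distinguish the true median from the censoring level. The following result shows that these caps determine the order of $EN_m$.

THEOREM 1. *Under* (A1)–(A3),

$$EN_m\asymp\iint_{k\ge1/2,\ kD^2\le1}k^{d/2}\,V s^{-n}\,ds\,du,\tag{4.1}$$

*where $du$ is surface measure on the unit sphere. The expected number of strict local minimizers for which $C$ is not a small cap is bounded.*

*Proof.* (a) Suppose $C$ is not a small cap. Then $V\gtrsim1$, so $C$ contains a ball of fixed radius and $\Delta\gtrsim|x-\tilde x|$. By Lemma 4(a) the candidates outside any fixed neighbourhood of $\tilde x$ contribute an exponentially small amount. Inside a small neighbourhood $t\gtrsim1$, so $b/|\nabla\ell|\le dV/t\lesssim1$. There (2.4) is at most a constant times

$$m^{n/2}\exp(-cm|x-\tilde x|^2).\tag{4.2}$$

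This has bounded integral, proving the second assertion.

(b) For small caps use the coordinates $(u,s,t)$. As $\nabla\ell=tu/s$, one has $dx=t^ds^{-n}\,dt\,ds\,du$. Let $\rho_j$ be the density (2.4) in these coordinates. For $t\le4L$, Lemmas 3 and 4(a) and the bound $|\det A|\le d!\,V$ give

$$\rho_j\lesssim t^{d-j}k^n(1+k)^{-n/2}e^{-ck(t^2+D^2)}\,Vs^{-n}.\tag{4.3}$$

Now let $t>4L$. On $C$ the function $e=\ell-\tilde\ell$ satisfies $|e|\le2t$, and its range has length at least $t/2$. As $C$ contains the double cone over each level set of $e$, the image of Lebesgue measure on $C$ under $e$ has density at most $2dV/t$.

Put $e^*=\max_{i\in I}|e(w_i)|$. All $n$ points lie in the layer $0\le\eta\le(L+e^*)/t$, so $|\det A|\lesssim V(L+e^*)/t$ by Lemma 3(b). With $\varepsilon^*=\max_{i\in I}|\varepsilon_i|$ it follows that

$$\rho_j\lesssim k^ne^{-ck}Vs^{-n}\,t^{-2}E\big[(L+\varepsilon^*)1\{\varepsilon^*\le2t\}\big].$$

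Integrating in $t$ before taking the expectation gives

$$\int_{4L}^\infty\rho_j\,dt\lesssim k^ne^{-ck}Vs^{-n}.\tag{4.4}$$

Hence $\rho=\sum_j\int_0^\infty\rho_j\,dt$ satisfies

$$\rho\lesssim\min(k^n,k^{d/2})\,e^{-ckD^2}\,Vs^{-n}.\tag{4.5}$$

(c) Let $k\ge1/2$ and $kD^2\le1$. Lemma 3(a) gives $ms^{d+2}\lesssim1$, so for large $m$ the cap is small and $V\le1/2$. It will be shown that

$$\rho\gtrsim k^{d/2}Vs^{-n}.\tag{4.6}$$

For bounded $t$ the factors $f$ and $\Phi$ in (2.4) lie between positive constants.

First let $k$ exceed a large constant $k_0$, and take $j=d$ and $t\le k^{-1/2}$. Then $k\Delta^2\le(1+L)^2$, so Lemma 4(b) applies, with $\operatorname{vol}Z=2|\det A|$. Here $|\det A|$ is $(d-1)!\,s\eta(w)$ times the volume of a simplex in $B$, where $w$ is the point indexed by $I$. Normalizing $B$ shows that the mean of $(\det A)^2$ over $C\times B^d$ has order $s^2b^2\asymp V^2$. Thus $\rho_d\gtrsim k^{n/2}Vs^{-n}$, and integration in $t$ gives (4.6).

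If $k\le k_0$, take $j=0$ and $1\le t\le2$. Then $0\in Z$, so $P(-g\in Z)\ge(1-V)^{m-n}\gtrsim1$. The mean of $|\det A|$ over $C^n$ has order $V$, and (4.6) again follows.

(d) It remains to bound the integral of (4.5) outside the region in (4.1). For fixed $u$ this region is an interval $[s_1,s_2]$, with $k=1/2$ at $s_1$ and $kD^2=1$ at $s_2$. By Lemma 3(a) it contains both $[s_1,2^{1/d}s_1]$ and $[2^{-1/d}s_2,s_2]$.

For $s<s_1$ Lemma 3(b) gives $k\lesssim s/s_1$, so these caps contribute $O(m^{-1}s_1^{-d})$. This is the order of the integral over the first subinterval.

For $s=\lambda s_2$ with $\lambda>1$ one has $kD^2\gtrsim\lambda$, whilst $k^{d/2}V$ grows at most as a fixed power of $\lambda$. These caps therefore contribute at most a constant times the integral over the second subinterval.

Finally $m^{-1}s_1^{-d}\gtrsim1$ by Lemma 3(a), so the contribution in (a) is also absorbed. □

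COROLLARY 1. *If $|\tilde\ell|$ is bounded away from zero on the extreme points of $K$, then $EN_m$ has the same order as the expected number of facets of $\operatorname{conv}\{w_1,\dots,w_m\}$.*

*Proof.* Every cap contains an extreme point, so $D\asymp1$ and (4.1) has order

$$m^{-1}\int s_1(u)^{-d}\,du.\tag{4.7}$$

By the affine Blaschke–Petkantschin formula [11, Theorem 7.2.7], the expected number of facets is

$$\binom md(d-1)!\iint(1-V)^{m-d}\int_{B^d}\operatorname{vol}_{d-1}\operatorname{conv}\{w_1,\dots,w_d\}\,dw\,ds\,du .$$

Caps which are not small contribute $o(1)$. The inner integral has order $b^{d+1}$, so small caps contribute with density of order $k^d(1-V)^{m-d}Vs^{-n}$. Splitting at $s_1$, as in (d), gives (4.7). □

The expected number of facets has order $(\log m)^{d-1}$ for a polytope and $m^{(d-1)/(d+1)}$ for a smooth body (Bárány [1], Reitzner [10]). This gives the first two rows of Table 1. For every $K$ it is at least of order $(\log m)^{d-1}$ [1]. As (4.7) is always a lower bound for (4.1), up to a constant, $EN_m\to\infty$ in all cases.

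**5. Smooth design regions.** In this section $K$ is smooth, so $V\asymp s^{n/2}$ for small caps. At $p\in\partial K$ let $Q$ be the positive definite second fundamental form, let $\kappa=\det Q$, and let $\nu$ be the tangential component of $\nabla\tilde\ell$. Put $\gamma=\nu^TQ^{-1}\nu$.

If $\tilde\ell$ takes both signs on $K$, then $\nu\ne0$ on $\mathcal E=\partial K\cap\{\tilde\ell=0\}$. Caps near $\mathcal E$ can contain many observations and still satisfy $kD^2\le1$. Define

$$\alpha=\frac{2(d-1)}{d+3},\qquad q=\frac{(d-1)^2}{2(d+3)},\qquad\beta=\frac{2^{n/2}}n\operatorname{vol}\{\omega\in\mathbb R^{d-1}:|\omega|\le1\}.$$

THEOREM 2. *Let $K$ be smooth and let $\tilde\ell$ take both signs on $K$. Then $m^{-\alpha}EN_m\to\Lambda$, where*

$$\Lambda=\frac{\beta^\alpha\,\Gamma(q)}{4^d f(0)^{1+2q}}\Big(\frac{d+3}\pi\Big)^{(d-1)/2}\Big(\frac{d+3}4\Big)^q\int_{\mathcal E}\frac{\kappa^{(1-\alpha)/2}}{\gamma^q\,|\nu|}\,d\mathcal H^{d-2}.\tag{5.1}$$

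*Here $\Gamma$ is the gamma function and $\mathcal H^{d-2}$ is Hausdorff measure.*

*Proof.* (a) Let $\zeta=\tilde\ell(p)$ and $r=m^{-1/(d+3)}$. Introduce coordinates $(\omega,\eta)$, with $\omega\perp u$, by

$$w=p+\sqrt{2s}\,Q^{-1/2}\omega-s(1-\eta)u .\tag{5.2}$$

The Jacobian is $U=s(2s)^{(d-1)/2}\kappa^{-1/2}$. As $s\to0$ the body $K$ converges locally to $\{\eta\le1-|\omega|^2\}$, uniformly in $u$. On the cap,

$$\tilde\ell=\zeta+\sqrt{2s}\,\nu^TQ^{-1/2}\omega+O(s).$$

As $\nu\neq0$ near $\mathcal E$, it follows that $D^2\gtrsim\zeta^2+s$ for all small caps.

Consider points with $t>4L$, or with $p$ outside a fixed neighbourhood of $\mathcal E$. By (4.4) and (4.5) their contribution is at most of order (4.7), which is $m^{(d-1)/(d+1)}=o(m^\alpha)$. Near $\mathcal E$ the coarea formula gives

$$du=\kappa|\nu|^{-1}\,d\zeta\,d\mathcal H^{d-2}.\tag{5.3}$$

Substitute $s=r^2\sigma$, $t=r\tau$ and $\zeta=r\xi$, so that $k\asymp r^{-2}\sigma^{n/2}$. After division by $m^\alpha=r^{4-2n}$, the bound (4.3) in these variables is at most a constant times

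$$t^{d-j}\,\sigma^{n^2/4-n/2}\exp\big(-c\sigma^{n/2}(\tau^2+\xi^2+\sigma)\big).$$

Here $t\le4L$. Integrating the remaining factors in $\tau$ and $\xi$ leaves a multiple of $\sigma^{(d-1)^2/4-1}\exp(-c\sigma^{(d+3)/2})$, which is integrable. Dominated convergence therefore applies, and the terms with $j<d$ vanish in the limit.

(b) For the limiting cap $0\le\eta\le1-|\omega|^2$, the height $\eta$ has density proportional to $(1-\eta)^{(d-1)/2}$. If $v$ denotes its variance, then

$$\langle\eta\rangle=\frac2{d+3},\qquad\langle\eta^2\rangle=\frac{2(d+3)}{d+1}\,v,\qquad\langle\omega\omega^T\rangle=\frac{I_{d-1}}{d+3}.$$

Also $\omega$ has mean zero and is uncorrelated with $\eta$. On the base its covariance is $I_{d-1}/(d+1)$. Consequently

$$V\sim\beta\kappa^{-1/2}s^{n/2},\qquad bs\sim nV/2,\qquad\det M\sim U^2v(d+3)^{1-d},$$

and the mean of $(\det A)^2$ over $C\times B^d$ is asymptotic to $U^2\langle\eta^2\rangle\,d!\,(d+1)^{1-d}$.

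Insert these values and Lemma 4(b) in (2.4). Uniformly in the window

$$R^{-1}\le s/r^2\le R,\qquad0<t\le Rr,\qquad|\zeta|\le Rr,\tag{5.4}$$

one obtains

$$\rho_d\sim4^{1-d}f(0)\sqrt v\,\Big(\frac{(d+3)k}{2\pi}\Big)^{n/2}\frac U{s^n}\exp\Big(-2f(0)^2k\Big[\Big(\frac{2t}{d+3}-\zeta\Big)^2+vt^2+\frac{2\gamma s}{d+3}\Big]\Big).\tag{5.5}$$

By (a) this expression may be integrated over all $s,t>0$ and $\zeta\in\mathbb R$. In doing so $\kappa,\gamma,\nu$ are evaluated on $\mathcal E$, and $k=k_1s^{n/2}$ with $k_1=m\beta\kappa^{-1/2}$. The Gaussian integrals in $\zeta$ and $t$ give $\pi/(4f(0)^2k\sqrt v)$. Using (5.3), the density on $\mathcal E$ is then

$$\frac{\pi\,2^{(d-1)/2}\kappa^{1/2}}{4^df(0)|\nu|}\Big(\frac{d+3}{2\pi}\Big)^{n/2}k_1^{(d-1)/2}\int_0^\infty s^{(d-1)^2/4-1}\exp\Big(-\frac{4f(0)^2\gamma k_1}{d+3}s^{(d+3)/2}\Big)ds .$$

The last integral equals $\frac2{d+3}\Gamma(q)\big(4f(0)^2\gamma k_1/(d+3)\big)^{-q}$. As $(d-1)/2-q=\alpha$, this gives (5.1). □

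The next result shows that for $n\ge4$ the expectation describes a typical sample.

THEOREM 3. *Under the conditions of Theorem 2, if $n\ge4$ then $m^{-\alpha}N_m\to\Lambda$ in probability.*

*Proof.* Let $N^R$ count the strict local minimizers in (5.4) with $|\Gamma_2|=d$. The preceding proof gives $m^{-\alpha}EN^R\to\Lambda_R$, where $\Lambda_R\uparrow\Lambda$ as $R\to\infty$. By the inequalities of Markov and Chebyshev it suffices to prove that

$$E(N^R)^2\le(\Lambda_R^2+o(1))m^{2\alpha}.\tag{5.6}$$

Write $N^R=\sum_JX_J$ according to the set $J=\Gamma_2$. If $X_J\neq0$, the points $w_i$, $i\in J$, determine a cap $C_J$ in the window, of volume $V_J$. Only sets $J$ which determine such a cap are considered below. As $F$ is convex along the ray $\ell=t\eta$, $t>0$, one has $X_J\in\{0,1\}$. Moreover $X_J$ depends only on the observations in $C_J$.

The diagonal terms in (5.6) are negligible. There are $O(m^{2d})$ pairs $(J,J')$, so for each pair events of probability $O(e^{-c/r})$ may be discarded. In particular, a binomial variable with mean $O(H)$, where $H\ge1/r$, may be assumed to be $O(H)$.

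(a) Consider pairs with disjoint caps. Condition on the indices and values of the observations in $C_J$, of which there are $O(r^{-2})=o(m)$. The others form an independent sample with design uniform on $K\setminus C_J$. For caps disjoint from $C_J$, the derivation of (5.5) applies to this sample, with $k$ multiplied by $1+o(1)$. These pairs therefore contribute at most $EN^R\,(\Lambda_R+o(1))m^\alpha$.

(b) Now let the caps intersect, with $J'\ne J$. By symmetry assume $V_{J'}\ge V_J$. The set $S=C_{J'}\setminus C_J$ is convex. Put $\delta=\operatorname{vol}S/V_{J'}$.

Condition on the observations indexed by $J\cup J'$, on those in $C_J$, and on those in $C_{J'}$ with $0<y_i\le Rr$. The last group has $O(1/r)$ members. If $X_{J'}=1$, one of them is the index in $\Gamma_1$, and each choice of it fixes $x$ and $Z$.

At least $m/2$ observations remain independent. Each contributes to $g$ only if $w\in S$, giving $a(w)$ when $y=0$ and $-a(w)$ when $y>Rr$. As $\tilde\ell=O(r)$ on $S$, the bound (3.2) applies with $\epsilon=\operatorname{vol}S/2$, after normalizing $S$.

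In these coordinates $Z$ lies in the symmetric convex body $n\operatorname{conv}\{\pm a(w):w\in C_{J'}\}$. This body contains a ball of fixed radius and has volume $O(1/\delta)$, so it is covered by $O(1/\delta)$ unit balls. The conditional probability that $X_{J'}=1$ is therefore at most a constant times

$$r^{-1}\delta^{-1}(\delta r^{-2})^{-n/2}=r^d\delta^{-(d+3)/2}.\tag{5.7}$$

(c) To sum (5.7) over $J'$, use the coordinates (5.2) of $C_J$. The caps have diameter $O(r)$ and depth of order $r^2$, and their normals differ by $O(r)$. Thus $C_{J'}$ is uniformly bounded in these coordinates, and equals $K\cap\{\eta\ge\phi(\omega)\}$ for an affine function $\phi$ with bounded coefficients.

For large $m$ the body $K$ contains the cylinder $|\omega|\le1/2$, $|\eta|\le1/2$. The symmetric difference of the caps has volume $O(\delta)$ in these coordinates, so

$$\int_{|\omega|\le1/2}\min(1/2,|\phi(\omega)|)\,d\omega\lesssim\delta .$$

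Hence the coefficients of $\phi$ are $O(\delta)$.

It follows that if $\delta\le\delta_0$, all points indexed by $J'$ lie in a set $|\omega|\lesssim1$, $|\eta|\lesssim\delta_0$ determined by $C_J$ and $\delta_0$. For $\delta_0\ge r$ this set contains $O(\delta_0r^{-2})$ design points. Use the trivial probability bound for $\delta\le r$, and (5.7) on dyadic ranges above $r$. The sum over $J'$ is at most of order

$$r^{-d}+\sum_{\delta_0}(\delta_0r^{-2})^d\,r^d\delta_0^{-(d+3)/2}=r^{-d}\Big(1+\sum_{\delta_0}\delta_0^{(d-3)/2}\Big)\lesssim r^{-d}\log m .$$

As $d\ge3$ this is $o(r^{2-2d})=o(m^\alpha)$. Intersecting pairs thus contribute $o(m^{2\alpha})$, and (5.6) follows. □

The remaining smooth case is $\min_K\tilde\ell=0$. Let $u_0$ be the outward normal at the zero of $\tilde\ell$. Then $\tilde\ell(p)\asymp|u-u_0|^2$, and $\tilde\ell$ varies over the cap by $O(s+|u-u_0|\sqrt s)$. Together with $D\gtrsim s$ this gives $D\asymp s+|u-u_0|^2$. Up to constants, the condition $kD^2\le1$ therefore becomes $s\lesssim m^{-2/(d+5)}$ and $|u-u_0|\lesssim k^{-1/4}$.

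The resulting integrand $k^{d/2-(d-1)/4}s^{-n/2}$ in (4.1) has order $m^{n/4}s^{(d-1)^2/8-1/2}$. Hence $EN_m\asymp m^{2d/(d+5)}$, which is the last row of Table 1.

**6. Consequences for computation.** Every point counted by $N_m$ satisfies the strict multiplier conditions of [14], so a local optimality test cannot reject it. Nor does a bound on $|x|$ remove the difficulty. Under the conditions of Theorem 2 one has $|x|\lesssim t/s$ in (5.4). Integrating (5.5) over $t$ up to a small multiple of $s$ shows that every fixed ball about the origin contains an expected number of strict local minimizers at least of order $rm^\alpha=m^{(2n-5)/(n+2)}$.

The number of live observations does provide a test.

THEOREM 4. *Under* (A1)–(A3), *let $H_m=m^{2/3}\log m$ and let $R_m\to\infty$. With probability tending to one, every local minimizer of $F$ with more than $H_m$ live observations satisfies $|x-\tilde x|\le R_mm^{-1/2}$.*

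*Under the conditions of Theorem 2 one may take $H_m=m^{2/(n+2)}\log m$. Under those of Corollary 1 one may take a sufficiently large multiple of $\log m$.*

*Proof.* By Lemma 1(b) only strict minimizers need be considered. Those for which $C$ is not a small cap are covered by part (a) of the proof of Theorem 1, including (4.2).

Consider a candidate with a small cap, and condition on the $n$ observations defining it. If $k\le H_m/10$, the probability of more than $H_m$ live observations is $O(e^{-cH_m})$. If $k>H_m/10$, the probability that it is a strict minimizer is $O(e^{-ckD^2})$, by Lemmas 3(c) and 4(a).

In the three cases one has $D\gtrsim V$, $D^2\gtrsim V^{2/n}$ and $D\gtrsim1$ respectively. So $kD^2$ is at least of order $(\log m)^3$, $(\log m)^{1+2/n}$ and $H_m$. All these probabilities are $o(m^{-n})$, and there are $O(m^n)$ candidates. □

For $n\ge4$ the exponent $2/(n+2)$ cannot be reduced. By the proof of Theorem 3, with probability tending to one there are minimizers in the window (5.4). They are bounded away from $\tilde x$, and their numbers of live observations have order $r^{-2}=m^{2/(n+2)}$.

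The results above count minimizers, and do not estimate the probability that a given descent method reaches one of them. Outside the conditions of Theorem 3, the growth rates have been proved for the expectation only.
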